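# HOW MUCH MARGIN DO STALE AGENTS NEED? EXACT THRESHOLDS ON INFLUENCE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that revise a shared record often evaluate a revision on an outdated copy. They write it when the reported gain, which may be off by $\beta$, exceeds a margin $\delta$. How large must $\delta$ be for the writing to stop? In finite exact-potential games the known answer is $\delta\ge\beta+L\min\{2q,n-1\}$, for $n$ workers that share one margin and one influence bound $L$, write one at a time, and use reads at most $q$ rounds old. We lift each of these restrictions. On every weighted influence network, with unbounded delays and mean weighted staleness at most $\sigma$, universal termination holds if and only if $\delta\ge\beta+\min\{2\sigma,d\}$, where $d$ is the weighted degeneracy of the network. For worker-specific margins we determine the whole termination region, both for arbitrary reads and for reads that never go back in time. When each worker has its own staleness budget, measured by influence on comparisons, termination is equivalent to the absence of a cascade, which can be tested in cubic time. With $m$ simultaneous writes and read age $q$, the exact uniform threshold is $\delta\ge\beta+L\min\{2mq+m-1,n-1\}$, even for coherent snapshots. On general networks, deciding termination from a maximum read age is coNP-hard.

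## 1 INTRODUCTION

Language-model workers that share a task list or a memory need not wait for one another. While one evaluates a revision, others may change the record on which that evaluation rests. An acceptance margin guards against this, but a larger margin leaves larger improvements unmade when the workers stop. What is the least margin that guarantees that they stop?

Anonymous (2027) studies this question in finite exact-potential games. With fresh reads and report error $\beta$, termination is guaranteed exactly when $\delta\ge\beta$. The main technical result of that paper, Theorem H.7, allows stale reads. Suppose $n\ge2$ workers write one at a time, score actions with error at most $\beta/2$, and read the other coordinates from at most $q$ rounds back, where $1\le q\le n-1$. If no worker can change another's cost by more than $L$, the exact threshold is

$$\delta\ge\beta+L\min\{2q,n-1\}.\tag{1}$$

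That paper explicitly leaves three lower bounds unclaimed: for an arbitrary influence matrix, for stale reads combined with interacting simultaneous writes, and for coherent snapshots.

Formula (1) charges every pair of workers the largest influence and every read the largest delay. We keep its game class and acceptance rule, and replace these maxima by the degeneracy of the influence network and the mean staleness of the run. Either replacement can save a factor of order $n$. On a star with long delays, for example, the correction falls from $L(n-1)$ to $L$.

Our contributions are:

- **An exact threshold on every network.** A common margin guarantees termination exactly when $\delta\ge\beta+\min\{2\sigma,d\}$ (Corollary 3.4). Theorems 3.2 and 3.3 give the full regions for worker-specific margins and errors.
- **An exact criterion for individual staleness budgets.** Endless revision is possible exactly when some workers can be ordered into a cascade (Theorem 4.3). This holds in all exact-potential games when influence is measured on comparisons. When it is measured on costs, the criterion needs an extra hypothesis, which we show cannot be dropped.
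- **An exact threshold for stale simultaneous rounds.** Theorem 5.1 covers every player count, delay and number of writers, with snapshot witnesses. Formula (1) is the case of one writer on a complete network. On general networks the same question is coNP-hard (Proposition 5.2).

**Related work.** Potential descent goes back to Rosenthal (1973) and Monderer & Shapley (1996). Kearns et al. (2015) use it with an additive margin against bounded score error. The closest work is Anonymous (2027). Our Lemma 3.1 is a summed form of its stale-read and no-return calculations (Proposition H.1 and Theorem H.5 there). We also borrow its start-up actions and its placement of stationary errors, and Appendix E adapts its cyclic wave. The principal new ingredients are the elimination argument of Section 4 and the constructions of Appendices C and D, which pass gain from one worker to another.

Nisan et al. (2008) and Jaggard et al. (2015) study nonconvergence of asynchronous game dynamics. Penna & Viennot (2016) bound convergence times for randomly activated players with fresh reads in terms of a weighted maximum degree. Goles & Ruz (2015) relate convergence of binary threshold networks under block-sequential updates to an index of their subgraphs. Our assumption that old values are eventually no longer read is that of totally asynchronous computation (Bertsekas & Tsitsiklis, 1989). Replacing maximum delay by mean delay has a precedent in asynchronous gradient methods (Koloskova et al., 2022).

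The graph notions are also known. Generalized cores are due to Batagelj & Zaveršnik (2002), threshold cascades go back to Granovetter (1978), and Zaker (2012) connects such cascades with generalized degeneracy. We show that they describe exactly when stale revision terminates.

## 2 MODEL

There are players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $S_i$, and costs $c_i$. The gain from a deviation is $\Delta_i(s,a)=c_i(s)-c_i(a,s_{-i})$. Every game in this paper has an exact potential $\Phi$, so $\Delta_i(s,a)=\Phi(s)-\Phi(a,s_{-i})$. Write $\Delta_\Phi=\max\Phi-\min\Phi$.

A *network* is a symmetric nonnegative matrix $w$ with zero diagonal. For $U\subseteq N$, put $w(i,U)=\sum_{j\in U}w_{ij}$.

**Definition 2.1 (Influence).** A game has *pointwise influence at most $w$* if $|c_i(x)-c_i(y)|\le w_{ij}$ whenever $x$ and $y$ differ only in coordinate $j\ne i$. It has *comparison influence at most $\lambda$* if $|\Delta_i(x,a)-\Delta_i(y,a)|\le\lambda_{ij}$ for all such $x,y$ and all $a$.

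Pointwise influence at most $w$ implies comparison influence at most $2w$.

**Definition 2.2 (Run).** Player $i$ has a margin $\delta_i>0$, an error bound $\beta_i\ge0$, and a *net margin* $\gamma_i=\delta_i-\beta_i$. A *run* is a sequence of profiles $s^0,s^1,\dots$ in which write $t$ changes the action of one player $i_t$ to a different action $a_t$. The writer uses a read $r^t$ with

$$r_j^t=s_j^{\theta_j(t)},\qquad 0\le\theta_j(t)\le t,\qquad \theta_{i_t}(t)=t.$$

Its report is within $\beta_{i_t}$ of $g_t:=\Delta_{i_t}(r^t,a_t)$ and exceeds $\delta_{i_t}$. In an infinite run we require $\theta_j(t)\to\infty$ for every $j$. Reads are *monotone* if each $\theta_j$ is nondecreasing along the writes of each player.

We assume neither fairness nor a delay bound. Simultaneous writes are covered by listing them in any order, each with its original read. *Universal termination* for a class of games and runs means that every run in the class is finite.

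Let $D_t=\{j:r_j^t\ne s_j^t\}$. The *staleness* of write $t$ is $w(i_t,D_t)$. The *mean staleness* of an infinite run is

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}w(i_t,D_t).$$

Acceptance gives $g_t>\gamma_{i_t}$, and a finite game has finitely many gain values. Hence each run has an $\varepsilon>0$ with

$$g_t\ge\gamma_{i_t}+\varepsilon\quad\text{for all }t.\tag{2}$$

This gap lets our averaging arguments include the boundary.

**Definition 2.3 (Core and degeneracy).** The *core* $K$ is the largest set $U$ such that $\gamma_i<w(i,U)$ for every $i\in U$. The *degeneracy* is $d(w)=\max_{U\ne\varnothing}\min_{i\in U}w(i,U)$.

Sets with the defining property are closed under union, so $K$ exists. It is found by starting from $U=N$ and repeatedly deleting a player with $\gamma_i\ge w(i,U)$. For a common net margin $\gamma$, the core is empty exactly when $\gamma\ge d(w)$.

**Reports.** Differences of scalar scores with pointwise error $\beta_i/2$ are admissible reports. Our witnesses can use the stationary report $\Delta_i+\beta_i$. At each write this is also such a difference, with error $+\beta_i/2$ on the incumbent and $-\beta_i/2$ on the candidate. All our criteria are therefore exact for scalar scores too. We say *stationary scalar scores* when one fixed score function per player suffices.

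If some $\gamma_i<0$, player $i$ can alternate between two zero-cost actions with fresh reads and reports $\beta_i$ (Anonymous, 2027, Proposition C.4). Each criterion below predicts nontermination in this case. Our constructions may thus assume that every $\gamma_i\ge0$.

## 3 THE THRESHOLD ON A WEIGHTED NETWORK

Throughout this section, games have pointwise influence at most $w$. Among the first $T$ writes, let $T_i$ count those by $i$. Let $\nu_{ij}$ count the consecutive pairs of these $T_i$ writes whose reads differ in coordinate $j$.

**Lemma 3.1 (Two bounds on total gain).** *Every run and every player $i$ satisfy*

$$\sum_{t<T}g_t\le\Delta_\Phi+2\sum_{t<T}w(i_t,D_t),\tag{3}$$

$$\sum_{t<T:\ i_t=i}g_t\le\max c_i-\min c_i+\sum_{j\ne i}w_{ij}\nu_{ij}.\tag{4}$$

*Proof.* Changing $r^t$ into $s^t$ one coordinate at a time gives $g_t\le\Phi(s^t)-\Phi(s^{t+1})+2w(i_t,D_t)$. Summing proves (3).

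Let the writes of $i$ be $b_{l-1}\to b_l$ at opponent reads $x^l$, for $1\le l\le k$. Their total gain is

$$c_i(b_0,x^1)-c_i(b_k,x^k)+\sum_{l=1}^{k-1}\big[c_i(b_l,x^{l+1})-c_i(b_l,x^l)\big].$$

Each bracket is at most the sum of $w_{ij}$ over the coordinates where its two reads differ. This proves (4). □

**Theorem 3.2 (Exact termination region).** *Fix a network $w$, a budget $\sigma\ge0$, and all margins and error bounds. Universal termination holds for runs of mean staleness at most $\sigma$ if and only if*

$$\gamma_i\ge2\sigma\quad\text{for every }i\in K.$$

*Proof.* Consider an infinite run, and let $U$ be the set of players who write infinitely often. For $j\notin U$, all reads of $j$ eventually return its final action, so $\nu_{ij}$ is bounded. For $j\in U$ we have $\nu_{ij}\le T_i$. Dividing (4) by $T_i$ and using (2) gives $\gamma_i+\varepsilon\le w(i,U)$ for each $i\in U$. Thus $U\subseteq K$.

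Dividing (3) by $T$ gives $\min_{i\in U}\gamma_i+\varepsilon\le2\sigma$, so the stated condition fails. Appendix C constructs an infinite run whenever it fails. □

That construction lets a fast worker alternate between old and new values of a slow one. Many storage protocols forbid this, so we also determine the region for monotone reads.

**Theorem 3.3 (Monotone reads).** *Some game has an infinite run with monotone reads and mean staleness at most $\sigma$ if and only if there is a nonzero $y\in\mathbb R_{\ge0}^n$ with*

$$\gamma_iy_i<\sum_jw_{ij}\min\{y_i,y_j\}\quad\text{whenever }y_i>0,\qquad \sum_i\gamma_iy_i<2\sigma\sum_iy_i.\tag{5}$$

*Proof.* Suppose consecutive writes $t<t'$ of $i$ read different values of $j$. Then $j$ wrote during $[\theta_j(t),\theta_j(t'))$. Monotonicity makes these intervals disjoint, so $\nu_{ij}\le\min\{T_i,T_j\}$. Let $y$ be a limit point of $(T_i/T)_{i\in N}$. Dividing (3) and (4) by $T$ and using (2) gives (5). Appendix D proves the converse. □

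The two regions differ. Take two players with $w_{12}=1$, $\gamma=(0.5,0.9)$ and $\sigma=0.3$. Theorem 3.2 gives an infinite run, while (5) would require both $y_1<2y_2$ and $y_1>3y_2$. For a common margin, the distinction disappears.

**Corollary 3.4 (Exact common margin).** *With common $\delta$ and $\beta$, universal termination for runs of mean staleness at most $\sigma$ holds if and only if*

$$\delta\ge\beta+\min\{2\sigma,d(w)\}.$$

*Below this threshold there is an infinite run with stationary scalar scores, a round-robin order on its writers, and monotone reads at most $n-1$ writes old.*

*Proof.* The condition in Theorem 3.2 says that $\gamma\ge2\sigma$ or $K=\varnothing$. Appendix D supplies the stated witness. □

On the complete network of weight $L$, we have $d=L(n-1)$. Taking $\sigma=Lq$ shows that (1) remains sufficient when reads have $q$ incorrect coordinates merely on average. With edge weights at most $L$, the correction is at most $L$ on every forest and $5L$ on every planar network, whatever the delays.

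**Endpoints and unequal margins.** If every candidate is rejected on a fresh read, player $i$ can gain at most $\delta_i+\beta_i$ (Anonymous, 2027, Proposition D.1). Smaller margins therefore give stronger endpoint guarantees.

By Theorem 3.2, margins work for every $\sigma$ exactly when the deletion process of Section 2 removes all players. Summing its inequalities gives $\sum_i\gamma_i\ge\sum_{i<j}w_{ij}$. For positive error bounds, the choice $\gamma_i=\sum_{j>i}w_{ij}$ attains this minimum. On the complete network it halves the total net margin required by a common threshold.

## 4 HETEROGENEOUS STALENESS

A pooled budget cannot express that some workers always read fresh values. We now give player $i$ a budget $\tau_i\ge0$. A run *respects $\tau$ under $\lambda$* if every $i$ that writes infinitely often satisfies

$$\limsup_{T\to\infty}\frac1{T_i}\sum_{t<T:\ i_t=i}\lambda(i,D_t)\le\tau_i.$$

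An action $o_i$ is *null* if $c_i(o_i,\cdot)$ is constant. The empty bundle in a workboard or congestion game is an example. We treat two classes, each with associated networks $v$ and $\lambda$:

- **Class A:** all games with comparison influence at most $\lambda$. Here $v=\lambda$.
- **Class B:** games with pointwise influence at most $w$ in which every player has a null action. Here $v=w$ and $\lambda=2w$.

**Definition 4.1 (Cascade).** A *cascade* is an ordering $i_1,\dots,i_k$ of a nonempty set $U$ such that

$$\gamma_{i_l}<\min\big\{v(i_l,U),\ \tau_{i_l}+v(i_l,\{i_1,\dots,i_{l-1}\})\big\}\qquad(1\le l\le k).$$

The first term is the core condition. The second says that a worker can overcome its margin using its own staleness and the influence of its predecessors.

Fix a profile $o$, arbitrary in Class A and consisting of null actions in Class B. For $V\subseteq N$, let $\pi_Vs=(o_V,s_{-V})$.

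**Lemma 4.2 (Eliminating players).** *In both classes, $|\Delta_i(s,a)-\Delta_i(\pi_Vs,a)|\le v(i,V)$ for every $i\notin V$.*

*Proof.* By the triangle inequality it suffices to treat $V=\{j\}$. In Class A this is the definition of comparison influence. In Class B, $\Phi(s)-\Phi(o_j,s_{-j})$ equals $c_j(s)$ minus a constant. Hence

$$\Delta_i(s,a)-\Delta_i(\pi_{\{j\}}s,a)=c_j(s)-c_j(a,s_{-i}),$$

which has absolute value at most $w_{ji}=w_{ij}$. □

**Theorem 4.3 (Cascade criterion).** *In either class, universal termination for runs that respect $\tau$ under $\lambda$ holds if and only if there is no cascade. This can be decided with $O(n^3)$ arithmetic operations.*

*Proof.* Consider an infinite run, and let $U$ be the set of players who write infinitely often. Fix $V\subsetneq U$. Writes by members of $V$ leave $\Phi(\pi_Vs^t)$ unchanged. For a write by $i\notin V$, comparison influence, Lemma 4.2 and (2) give

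$$\begin{aligned}\Phi(\pi_Vs^t)-\Phi(\pi_Vs^{t+1})&\ge\Delta_i(\pi_Vr^t,a_t)-\lambda(i,D_t\setminus V)\\&\ge\gamma_i+\varepsilon-v(i,V)-\lambda(i,D_t\setminus V).\end{aligned}\tag{6}$$

The partial sums of the left side are bounded, and players outside $U$ contribute finitely many terms. If $\gamma_i\ge\tau_i+v(i,V)$ for every $i\in U\setminus V$, each such player contributes at least $(\varepsilon-o(1))T_i\to\infty$. So some $i\in U\setminus V$ has $\gamma_i<\tau_i+v(i,V)$. Start from $V=\varnothing$ and repeatedly append such a player. This orders $U$ so that the second cascade inequality holds.

Now take $V=U\setminus\{i\}$ for $i\in U$. At all sufficiently late writes of $i$, the set $D_t\setminus V$ is empty. Boundedness in (6) then forces $\gamma_i<v(i,U)$. The ordering is therefore a cascade. Conversely, Appendix C turns every cascade into an infinite run.

To test the condition, start with $U=N$. Grow $V$ from $\varnothing$ by adding any $i\in U\setminus V$ with $\gamma_i<\min\{v(i,U),\tau_i+v(i,V)\}$, for as long as possible. Replace $U$ by $V$ and repeat until $U$ stops changing. By induction along its order, any cascade contained in $U$ is also contained in $V$. A nonempty final set is itself a cascade. There are at most $n+1$ passes, each taking $O(n^2)$ operations. □

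For example, take Class B on the complete network of weight $L$. If $k<n$ workers may be arbitrarily stale and the others read fresh values, the exact common threshold is $\beta+kL$, independently of $n$. Below it, the stale workers followed by one fresh worker form a cascade. At or above it, any cascade must contain a fresh worker, and the first one violates Definition 4.1.

**Proposition 4.4 (Null actions are needed).** *Theorem 4.3 fails for Class B if the null-action requirement is removed, already with four players.*

The counterexample is in Appendix F.

## 5 SNAPSHOTS AND SIMULTANEOUS ROUNDS

We return to pointwise influence and bounded age. In an *$(m,q)$-execution*, at most $m\ge1$ players write simultaneously in each round. Each coordinate of a read is taken from the start of the current round or of one of the previous $q\ge0$ rounds. The writer's own coordinate is current. A read is a *snapshot* if all its coordinates come from one round. Put $C=m(2q+1)$.

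**Theorem 5.1 (Exact margin for stale simultaneous writes).** *Consider $(m,q)$-executions in games with pointwise influence at most $w$.*

1. *Let $w$ be $L>0$ times the adjacency matrix of a chordal graph with clique number $\omega$. With common $\delta$ and $\beta$, universal termination holds if and only if $\delta\ge\beta+L(\min\{C,\omega\}-1)$. On the complete network this is*
$$\delta\ge\beta+L\min\{2mq+m-1,\ n-1\}.$$
2. *If $n\le C$, then for every network and all margins, universal termination holds if and only if $K=\varnothing$.*

*Both statements remain true when reads must be snapshots. For nonnegative net margins, the witnesses use stationary scalar scores.*

*Proof.* List each round's writes in any order. The $l$th has at most $mq+l-1$ incorrect coordinates. Every prefix of the resulting run thus has at most $mq+(m-1)/2=(C-1)/2$ incorrect coordinates per write on average.

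Every nonempty induced subgraph of a chordal graph has a vertex whose neighbors form a clique (Dirac, 1961), so $d(w)=L(\omega-1)$ in part 1. Sufficiency follows from Corollary 3.4 with $\sigma=L(C-1)/2$. In part 2 it follows from Theorem 3.2.

For necessity, Lemma E.1 gives a snapshot witness on any set $U$ with $2\le|U|\le C$ and $\gamma_i<w(i,U)$ for all $i\in U$. Use a clique of size $\min\{C,\omega\}$ in part 1, and $K$ in part 2. When the stated condition fails and net margins are nonnegative, these sets have at least two members. □

On the complete network, sufficiency also follows by combining Theorems H.2 and H.5 of Anonymous (2027). The new assertion there is necessity for all $(n,m,q)$. The cases $m=1$ and $q=0$ recover the thresholds of that paper's Theorem H.7 and Proposition H.3.

Unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula extends part 1 to all graphs.

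**Proposition 5.2 (Hardness under a maximum age).** *Given a unit-weight network, $q$ and $\delta$, deciding universal termination of $(1,q)$-executions with $\beta=0$ is coNP-hard. This holds with or without the snapshot requirement.*

*Proof.* Deciding whether a graph $G$ has a clique of a given size $q+1\ge2$ is NP-complete (Karp, 1972). Replace each vertex of $G$ by two nonadjacent copies, and join all copies of adjacent vertices. Set $\delta=2q-2/(q+1)$.

Suppose $G$ has such a clique. Place its $2q+2$ copies on a cycle with the two copies of each vertex opposite one another. Each player has $2q$ neighbors within cyclic distance $q$. Since $2q>\delta$, Lemma E.1 gives an infinite execution with snapshots of age $q$.

Otherwise, every block of $q+1$ consecutive writes contains two whose writers are equal or nonadjacent. A read can be incorrect only in coordinates changed by the preceding $q$ writes. Every write therefore has staleness at most $q$, and the later of those two has staleness at most $q-1$. Mean staleness is at most $q-1/(q+1)=\delta/2$, so Corollary 3.4 gives termination. □

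## 6 SCOPE AND LIMITATIONS

The criteria are exact over classes of games, and a particular game may terminate with smaller margins. We assume a fixed finite exact-potential game, symmetric influence bounds, and current knowledge of one's own action. As in Anonymous (2027), a witness selects a qualifying candidate, which need not have the largest report.

The witnesses of Appendix C use nonmonotone reads and exponentially many actions, and we do not claim stationary scalar scores for them. We leave open the region for individual budgets under monotone reads, and under pointwise influence without null actions. We make no empirical claim about language models.

## 7 CONCLUSION

The least common margin for stale revision is the report error plus the smaller of twice the mean staleness and the network's degeneracy. With unequal margins, only workers in the core must pay for staleness. With individual budgets, the obstruction is a cascade. For uniform influence, $m$ simultaneous writers and age $q$ cost exactly $L\min\{2mq+m-1,n-1\}$, and coherent snapshots do not reduce that cost.

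## REPRODUCIBILITY STATEMENT

No result relies on computation or data. Appendix A locates the proofs.

## A PROOF MAP

The main text proves every termination guarantee. The remaining proofs construct infinite runs.

1. **Realization.** Appendix B reduces each construction to a calculation of mean gains.
2. **Arbitrary reads.** Appendix C completes Theorems 3.2 and 4.3.
3. **Monotone reads.** Appendix D completes Theorem 3.3 and Corollary 3.4.
4. **Snapshots.** Appendix E completes Theorem 5.1 and Proposition 5.2.
5. **Null actions.** Appendix F proves Proposition 4.4.

## B FROM PERIODIC PATTERNS TO RUNS

**Definition B.1 (Pattern).** A *pattern* on $U\subseteq N$ consists of an exact-potential game on counters $\prod_{i\in U}\mathbb Z_{M_i}$, with $M_i\ge2$, and a periodic schedule of writes and reads indexed by $\mathbb Z$. All counters are zero at time zero. Each write increments its writer's counter, and player $i$ writes $M_i$ times per period. Reads have a current own coordinate and look back at most one period.

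No acceptance condition is imposed on a pattern. Let $\bar g_i$ be the mean gain of $i$'s writes, evaluated at their reads. Let $\kappa_i$ count its writes per period whose opponent read equals that of its preceding write.

A pattern is *pairwise* if its costs are $\sum_{j\ne i}F_{ij}(s_i,s_j)$ with $F_{ij}(a,b)=F_{ji}(b,a)$. The potential is then $\sum_{i<j}F_{ij}$. If $0\le F_{ij}\le w_{ij}$, pointwise influence is at most $w$.

**Lemma B.2 (Realization).** *Suppose $\bar g_i>\gamma_i$ for every $i\in U$. Then a finite game on $N$, with nonnegative costs and the same influence bounds, has an infinite run that follows the pattern's schedule and eventually has its sets $D_t$. Age bounds, monotonicity and snapshots are preserved. Moreover:*

1. *If $\bar g_i-\beta_i\kappa_i/M_i>\gamma_i$ for every $i\in U$, stationary scalar scores suffice.*
2. *If the pattern is pairwise with $0\le F_{ij}\le w_{ij}$, the game can be taken in Class B.*

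*Proof.* Let $x^k$ be the opponent read for $i$'s write $k\to k+1$, and let $\rho_i(k)$ be its report. Reporting the gain plus $\beta_i$ gives a mean report $\bar\rho_i>\delta_i$.

For part 1, instead use the fixed score error

$$e_i(k,x)=\tfrac{\beta_i}2\big(\mathbf 1[x=x^k]-\mathbf 1[x=x^{k-1}]\big).$$

It has absolute value at most $\beta_i/2$, and

$$\sum_k\big[e_i(k,x^k)-e_i(k+1,x^k)\big]=\beta_i(M_i-\kappa_i).$$

Again $\bar\rho_i>\delta_i$.

We next equalize the reports by the standard reweighting of a cycle. The numbers $\bar\rho_i-\rho_i(k)$ sum to zero, so some $u_i:\mathbb Z_{M_i}\to\mathbb R$ satisfies $u_i(k)-u_i(k+1)=\bar\rho_i-\rho_i(k)$. Add $u_i(s_i)$ to $c_i$ and to the potential. Influences are unchanged, and every write of $i$ now reports $\bar\rho_i$.

It remains to create a valid initial history. Give $i$ the actions $-M_i,\dots,M_i-1$. Action $a$ behaves as its residue, with an additional own cost $H\max\{-a,0\}$ that is also added to the potential. Start at $(-M_i)_{i\in U}$. During the first period, increment actions as scheduled and replace negative read times by zero. This replacement preserves age bounds, monotonicity and snapshots. Each write removes $H$ from its writer's surcharge, so all are accepted when $H$ is large.

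All players then hold action $0$, and from here on they increment modulo $M_i$. Every later read has the residues prescribed by the pattern, so every write is accepted. From the third period on, reads contain no negative actions, and the sets $D_t$ agree with the pattern.

Give each player outside $U$ a single zero-cost action. For part 2, give each player in $U$ one more action on which all its own and pair terms vanish. This action is null, and the pair terms still lie in $[0,w_{ij}]$. Finally, add constants to make all costs nonnegative. □

## C NESTED CLOCKS

Here the players write at widely separated rates. A fast player gains from a slow one by reading its old values. The slow player gains from the fast one using only fresh reads. The fast player's resulting loss is negligible when averaged over its many writes.

**Lemma C.1 (Nested clocks).** *Fix a network $\lambda$ on $\{1,\dots,k\}$, an integer $\mu\ge2$, and $p_1,\dots,p_k\in[0,1]$. Put $\tilde v=(1-1/\mu)\lambda$. For every positive multiple $R$ of $\mu$, there is a pairwise pattern with $M_i=R^{k-i+1}$, with $0\le F_{ij}\le\tilde v_{ij}$, and with comparison influence at most $\lambda$, such that*

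$$\bar g_i=\sum_{j<i}\tilde v_{ij}+p_i\sum_{j>i}\tilde v_{ij}+O(1/R).$$

*The mean of $\lambda(i,D_t)$ over the writes of $i$ is at most $p_i\sum_{j>i}\tilde v_{ij}$.*

*Proof.* Let $\Omega_1$ be one write by player $1$. Let $\Omega_{i+1}$ consist of $R$ copies of $\Omega_i$ followed by one write by $i+1$. A period consists of $R$ copies of $\Omega_k$, so player $i$ writes $M_i$ times.

Let $P_i$ be the largest multiple of $\mu$ not exceeding $p_i(R-1)$. Write $\langle z\rangle\in\{0,\dots,\mu-1\}$ for the residue of $z$ modulo $\mu$. For $i<j$, define

$$x_{ij}(a)=\min\{a\bmod R,P_i\}-\lfloor a/R^{j-i}\rfloor,\qquad F_{ij}(a,b)=\frac{\lambda_{ij}}\mu\langle x_{ij}(a)+b\rangle.$$

The term $F_{ij}$ is well defined on the counters because $R$ divides $M_i$ and $\mu$ divides $M_i/R^{j-i}=M_j$. Its values lie in $[0,\tilde v_{ij}]$.

As $b$ varies, $\langle x+b\rangle-\langle x'+b\rangle$ stays in one residue class and in $(-\mu,\mu)$. It therefore varies by at most $\mu$. Thus every mixed difference of $F_{ij}$ has absolute value at most $\lambda_{ij}$, which bounds comparison influence in both directions.

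*The slower player.* Let $j$ read every $i<j$ fresh. When $j$ writes $b\to b+1$, player $i$ has made $a=(b+1)R^{j-i}$ writes in the period, so $x_{ij}(a)=-(b+1)$. The residue in $F_{ij}$ falls from $\mu-1$ to $0$, and $j$ gains $\tilde v_{ij}$.

*The faster player.* The writes of $i$ form blocks of length $R$, indexed by $a\bmod R=0,\dots,R-1$, during which no $j>i$ writes. Each of the first $P_i$ writes in a block raises $x_{ij}$ by one. At such a write $a\to a+1$, let $i$ read the value $b'$ among the $\mu$ most recent values of $j$ for which $\langle x_{ij}(a+1)+b'\rangle=0$. This read looks back at most one period and yields gain $\tilde v_{ij}$. It is the current value in exactly $P_i/\mu$ of these writes.

Use fresh reads in the rest of the block. Those writes leave $x_{ij}$ unchanged, except possibly the last, whose gain from $F_{ij}$ has absolute value at most $\tilde v_{ij}$. Per block, this pair therefore contributes gain $P_i\tilde v_{ij}+O(1)$, and it contributes $P_i(1-1/\mu)\lambda_{ij}=P_i\tilde v_{ij}$ to the sum of $\lambda(i,D_t)$. Since $P_i\le p_iR$ and $P_i/R=p_i+O(1/R)$, summing over pairs proves the lemma. □

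*Completion of Theorem 3.2.* Label the core $1,\dots,k$ so that $\gamma_1<2\sigma$. Apply Lemma C.1 with $\lambda=2w$ and $\mu=2$, so $\tilde v=w$. Because $0\le\gamma_1<w(1,K)$, we can choose $p_1\in[0,1]$ with

$$\gamma_1<p_1w(1,K)<2\sigma.$$

Set $p_i=1$ for $i>1$. For large $R$, the core inequalities give $\bar g_i>\gamma_i$ for every $i$. The writes of player $1$ have mean staleness at most $p_1w(1,K)/2<\sigma$. The other writes have bounded staleness and form an $O(1/R)$ fraction of all writes. Mean staleness is thus below $\sigma$ for large $R$, and Lemma B.2 applies. □

*Completion of Theorem 4.3.* Label the cascade $1,\dots,k$ in order. Choose $p_i\in[0,1]$ with

$$p_i\sum_{i<j\le k}v_{ij}=\min\Big\{\tau_i,\sum_{i<j\le k}v_{ij}\Big\}.$$

In Class B take $\mu=2$, so $\tilde v=v$. As $R\to\infty$, $\bar g_i$ tends to the minimum in Definition 4.1, which exceeds $\gamma_i$. In Class A it tends to $1-1/\mu$ times that minimum, so first choose $\mu$ large and then $R$. In both cases $\tilde v\le v$, so all budgets are respected. Apply Lemma B.2, using its part 2 for Class B. □

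## D SWEEPS WITH MONOTONE READS

*Completion of Theorem 3.3.* Let $y$ satisfy (5), and let $U$ be its support. Put $W_i=\sum_jw_{ij}\min\{y_i,y_j\}$. Since $0\le\gamma_iy_i<W_i$ on $U$, we can choose $p_i\in(0,1)$ with

$$p_iW_i>\gamma_iy_i\quad(i\in U),\qquad\sum_{i\in U}p_iW_i<2\sigma\sum_iy_i.$$

For a large integer $M$, set $M_i=\lfloor My_i\rfloor$. A period consists of sweeps $l=0,\dots,\max_iM_i-1$. In sweep $l$, the players with $l<M_i$ write in increasing order.

Fix $i<j$ in $U$. For this pair, put

$$M_{ij}=\min\{M_i,M_j\},\qquad p=\frac{p_i+p_j}2,\qquad x=\frac{p_i-p_j}{2(1-p)},\qquad J=\lfloor pM_{ij}\rfloor.$$

Here $|x|\le1$, because $|p_i-p_j|\le2-p_i-p_j$. In sweeps $l<J$, player $j$ reads $i$ from just before $i$'s write in that sweep. All other reads between this pair are fresh. These reads are monotone and at most $n-1$ writes old.

Let $x_l=1$ for $l<J$ and $x_l=x$ otherwise. Define

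$$F_{ij}(l,l)=w_{ij}\frac{1+x_l}2,\qquad F_{ij}(l+1,l)=w_{ij}\frac{1-x_l}2\qquad(0\le l\le M_{ij}-2),$$

and set all other entries to zero. Then $0\le F_{ij}\le w_{ij}$.

Consider a sweep $l\le M_{ij}-3$. Player $i$ gains $F_{ij}(l,l)-F_{ij}(l+1,l)=w_{ij}x_l$. If $l<J$, player $j$ gains $F_{ij}(l,l)-F_{ij}(l,l+1)=w_{ij}$. Otherwise it gains $F_{ij}(l+1,l)-F_{ij}(l+1,l+1)=-w_{ij}x$.

In sweeps $l\ge M_{ij}$, one counter rests at zero, and $F_{ij}$ vanishes unless the other is $0$ or $1$. Hence all sweeps $l>M_{ij}-3$ together contribute $O(1)$. Since $p+(1-p)x=p_i$ and $p-(1-p)x=p_j$, the two players' totals are

$$p_iw_{ij}M_{ij}+O(1)\qquad\text{and}\qquad p_jw_{ij}M_{ij}+O(1).$$

It follows that $\bar g_i\to p_iW_i/y_i>\gamma_i$ as $M\to\infty$. A period contains $M\sum_iy_i+O(1)$ writes, and their total staleness is at most

$$\sum_{i<j}w_{ij}\frac{p_i+p_j}2M_{ij}\le\frac M2\sum_{i\in U}p_iW_i.$$

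For large $M$, mean staleness is below $\sigma$, and Lemma B.2 applies. □

*Completion of Corollary 3.4.* If $0\le\gamma<\min\{2\sigma,d(w)\}$, then $|K|\ge2$ and $y=\mathbf 1_K$ satisfies (5). The schedule above is round-robin on $K$. Between consecutive writes of a player within a period, its read of each opponent advances by one or two. Thus $\kappa_i\le1$ for $M\ge3$, and Lemma B.2(1) applies for large $M$.

If $\gamma<0$, let two players with zero costs and $M_i=2$ alternate using fresh reads. Then $\bar g_i=0>\gamma$ and $\kappa_i=0$, so the same lemma applies. □

## E SNAPSHOT WAVES

**Lemma E.1 (Snapshot wave).** *Partition a set $U$ with $|U|\ge2$ into $P$ cyclically ordered groups of size at most $m$, and let $0\le h<P$. Let $U_i$ contain the players whose groups are at cyclic distance at most $h$ from the group of $i$. If $\gamma_i<w(i,U_i)$ for all $i\in U$, some game of pointwise influence at most $w$ has an infinite $(m,h)$-execution with snapshots and stationary scalar scores.*

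*In particular, such an $(m,q)$-execution exists if $2\le|U|\le m(2q+1)$ and $\gamma_i<w(i,U)$ for all $i\in U$.*

*Proof.* Use counters modulo $3$. Group $c\in\{0,\dots,P-1\}$ writes $l\to l+1$ in round $lP+c$, using the snapshot from $h$ rounds earlier. Own coordinates are current because $h<P$.

Take distinct players $i,j$ in groups $c\le c'$, and put $e=c'-c$. Define $\alpha=\mathbf 1[P-e\le h]$ and $\alpha'=\mathbf 1[e\le h]$. When writing $l\to l+1$, player $i$ reads $j$ at $l-\alpha$, and player $j$ reads $i$ at $l+1-\alpha'$.

If $\alpha=\alpha'=0$, then $j\notin U_i$, and we set $F_{ij}=0$. Otherwise set $F_{ij}(a,b)=w_{ij}\mathbf 1[a-b\in I]$, where $I\subseteq\mathbb Z_3$ is given below. The last two columns show how $a-b$ changes at each writer's read.

| $(\alpha,\alpha')$ | $I$ | Write by $i$ | Write by $j$ |
|---|---|---|---|
| $(0,1)$ | $\{0\}$ | $0\to1$ | $0\to2$ |
| $(1,0)$ | $\{1\}$ | $1\to2$ | $1\to0$ |
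| $(1,1)$ | $\{0,1\}$ | $1\to2$ | $0\to2$ |

Each write leaves $I$ and gains $w_{ij}$, so $\bar g_i=w(i,U_i)$. Opponent reads advance between successive writes, so $\kappa_i=0$. Lemma B.2(1) proves the first assertion.

For the second, take $P=\min\{|U|,2q+1\}$ and $h=\lfloor P/2\rfloor\le q$. Then $|U|\le mP$, and every $U_i$ equals $U$. □

## F A COUNTEREXAMPLE WITHOUT NULL ACTIONS

*Proof of Proposition 4.4.* Players $1$ and $2$ choose $z_1,z_2\in\mathbb Z_4$. Players $3$ and $4$ each choose a bit. Let $\varphi\in\mathbb Z_4$ be the position of their bit pair on the cycle $00,10,11,01$. For $i=1,2$, let $A_i\in\{0,1,2,3\}$ be the residue of $\varphi-z_i$. Define

$$\Phi=A_1+A_2+\mathbf 1[z_1=z_2]A_1,\qquad c_1=\Phi-2A_2,\qquad c_2=\Phi-2A_1.$$

For $i=3,4$, let $c_i$ be $\Phi$ minus its average over $i$'s bit. Each $c_i-\Phi$ is independent of $i$'s action, so $\Phi$ is an exact potential.

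*Influence.* We claim that pointwise influence is at most $w$, where $w_{12}=3$, $w_{34}=9$, and the other four pairs have weight $4$. We have $c_1=A_1-\mathbf 1[z_1\ne z_2]A_2$, so player $2$ changes $c_1$ by at most $3$. Flipping a bit changes $\varphi$ by $\pm1$. When $\varphi$ increases by one, each $A_i$ changes by $1$ or $-3$, so $c_1$ changes by at most $4$. Player $2$ is symmetric.

Now consider the change in $\Phi$ when $\varphi$ increases by one. It lies in $\{-9,-2\}$ if $z_2=\varphi+1$, and in $\{3,2,-2\}$ otherwise. Changing $z_1$ therefore alters it by at most $7$, and the same holds for $z_2$. Each of $c_3,c_4$ is half of such a change, with a sign determined by the bits. Thus players $1$ and $2$ each have influence at most $7/2$ on these costs. Also $|c_3|,|c_4|\le9/2$, which proves the claim.

*No cascade.* Take $\beta_i=0$, $\gamma=(5,5,8,8)$ and $\tau=(22,22,0,0)$. No cascade lies inside $\{1,2\}$, since $w_{12}<5$. In any other cascade, the first member of $\{3,4\}$ has zero budget and predecessor weight at most $8$, which violates Definition 4.1.

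*An infinite run.* Begin with $\varphi=0$ and $z_1=z_2=\varphi+1$. The owner of the appropriate bit advances $\varphi$ on a fresh read, gaining $9>8$. Players $1$ and $2$ then each decrement their action three times, which restores $z_1=z_2=\varphi+1$. Repeat this sequence.

Four repetitions form a period in which every coordinate takes all its values. A decrement $z\to z-1$ can therefore be evaluated at a read with the other $\mathbb Z_4$ coordinate equal to $z$ and with $\varphi=z-1$. At that read $\Phi$ falls from $9$ to $3$, a gain of $6>5$.

Writing $z_i$ as one minus a counter, modulo $4$, makes this a pattern with $M_1=M_2=12$ and $M_3=M_4=2$. Players $3$ and $4$ always read fresh values, and $2w(i,N)=22$ for $i=1,2$, so all budgets hold. Lemma B.2 gives an infinite run although no cascade exists. □
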